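\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the KKT Complexity of First-Order Bilevel
Optimization under Weak Lower-Level Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alcantara, Inoue and Takeda showed that their inexact variable-smoothing
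penalty method (IVSP) finds an $\varepsilon$-Karush--Kuhn--Tucker (KKT)
point of the relaxed Moreau-gap formulation of a bilevel problem in
$\widetilde O(\varepsilon^{-3})$ first-order operations. We give a short,
self-contained proof for the same algorithm, covering both stepsize
strategies and every smoothing exponent. We subtract the number of penalty
updates from the merit value and select the iteration at which the
resulting bounded sequence decreases least. All three KKT residuals are
small at that iteration. Since errors are never summed, proximal accuracy
$O(1/k)$ suffices. The ratio condition on the penalty grid is also
unnecessary.
\end{abstract}

\section{Introduction}

Hyperparameter tuning and meta-learning~\cite{franceschi} are two of the
many tasks that lead to bilevel problems
\[
\min_{x\in X,\,y\in Y} f(x,y)
\qquad\text{s.t.}\qquad y\in\argmin_{u\in Y}g(x,u).
\]
When $g(x,\cdot)$ is only weakly convex, its minimizers may be nonunique
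and may jump as $x$ varies. One remedy is to require instead that $g$
exceed its Moreau envelope by at most a fixed $\delta>0$, which is a single
smooth constraint~\cite{gao}.

For this formulation, Alcantara, Inoue and Takeda~\cite{AIT} introduced the
\emph{inexact variable-smoothing penalty method} (IVSP). Their main
result~\cite[Theorem~6]{AIT} holds under a constraint qualification, with a
smoothing parameter of order $k^{-r}$. It states that $K$ iterations produce
a point with stationarity residual $O(K^{-(1-r)/2})$ and with feasibility
and complementarity residuals $O(K^{-r})$. The proof uses twelve auxiliary
results, and much of it is devoted to the interaction between the inexact
proximal solves and the adaptive penalty. We therefore ask:
\begin{center}
\emph{Can these rates be proved without accounting for the accumulated
errors\\ or for the iterations at which the penalty changes?}
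\end{center}

\subsection{Our approach and contributions}

IVSP strengthens its penalty whenever a short step ends at a point that
violates the constraint noticeably. It is thus enough to find one short step
that triggers no update: the endpoint is nearly stationary because the step
is short, and nearly feasible because there was no update.

Let $t_k$ count the updates before iteration $k$, and let $V_k$ be the
computed merit value \emph{minus} $t_k$. The line-search test gives
\[
\text{(scaled squared step length)}+(t_{k+1}-t_k)
\le V_k-V_{k+1}+O(1/k).
\]
The sequence $\{V_k\}$ is bounded, so the right side is $O(1/K)$ for some
$k\in[K/2,K]$. At this $k$ the step is short, and for large $K$ the integer
$t_{k+1}-t_k$ must vanish. This argument yields the following.

\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A short proof of the full theorem.}
We prove \cite[Theorem~6]{AIT} from three elementary lemmas, with the
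algorithm, its stepsize threshold and its multiplier unchanged. One gradient
estimate, \eqref{eq:compare}, serves for the line search, the bound on $t_k$
and the stationarity rate. No result of~\cite{AIT} is used.

\item \textbf{Weaker hypotheses.}
Theorem~\ref{thm:main} allows nonsummable proximal errors of order $1/k$ and
any penalty grid that decreases to zero. Its constants are uniform over
initial points, inner solvers and line-search initializations.
\end{itemize}

\subsection{Related works}

\begin{table}[t]
\centering
\caption{The two proofs of the outer-iteration complexity of IVSP.
Numbers in the middle column refer to~\cite{AIT}.}
\label{tab:compare}
\small
\begin{tabular}{p{.2\linewidth}p{.39\linewidth}p{.31\linewidth}}
\toprule
 & Alcantara--Inoue--Takeda & This paper\\
\midrule
Constraint regularity & Danskin's theorem and variational inequalities
(Proposition 8) & quadratic growth (Lemma~\ref{lem:gap})\\[2pt]
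One iteration & separate smoothness, error, descent and stationarity
estimates (Lemmas 4, 9, 11, 22, 24) & one gradient estimate
(Lemma~\ref{lem:step})\\[2pt]
Penalty updates & uniform margin and grid ratio (Lemmas 5, 21)
& one limit (Lemma~\ref{lem:counter})\\[2pt]
Choice of iterate & summed errors, and a weighted average with update
iterations removed (Lemmas 10, 25--27)
& smallest decrement of a bounded sequence\\
\midrule
Proximal accuracy & $O(k^{-p})$ for some $p>1$ & $O(k^{-1})$\\
Penalty grid & bounded consecutive ratios & no ratio condition\\
\bottomrule
\end{tabular}
\end{table}

The Moreau-gap reformulation is due to Gao et al.~\cite{gao}, and
MEHA~\cite{MEHA} is an earlier first-order method based on it. The outer
loop of IVSP comes from the sESQM method of Xu, Pong and Zhang~\cite{XPZ},
who obtained the same exponents for single-level problems with exact
evaluations, also by way of a uniform constraint-qualification margin. The
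$O(\varepsilon^{-3})$ rate for variable smoothing appears in B\"ohm and
Wright~\cite{BW}. Zuo et al.~\cite{ZLLX} reach $O(\varepsilon^{-2})$ oracle
calls for single-level problems with a different smoothed penalty method,
which solves prox-linear subproblems.

The closest work is~\cite{AIT}, which contains the only proof of the theorem
known to us; see Table~\ref{tab:compare}. We keep its general plan of finding
a short non-update step in the second half of the run, the form of its merit
function, and its use of Young's inequality in the line search. Other
ingredients are also known. Bounding a penalty parameter by a limit argument
is classical~\cite{auslender,LXY}. Lemma~\ref{lem:gap} uses the
quadratic-growth device of \cite[Proposition~4.32]{BS}, and
\eqref{eq:slope} is the approximate-subgradient property in
\cite[(2.13)]{XPZ}. What we add is the selection argument based on $V_k$
and the reduction of the one-step analysis to~\eqref{eq:compare}.

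\section{The IVSP method}

This section recalls the method of~\cite{AIT}. Assumption~\ref{ass:A} below
is in force throughout.

\subsection{Moreau-gap reformulation}

Write $w=(x,y)$ and $C:=X\times Y$, and let $P_C$ and $N_C$ be the projection
onto $C$ and the normal cone of $C$. For $z\in Y$, put
\[
\psi_\rho(z;w):=g(x,z)+\frac1{2\rho}\|z-y\|^2,
\qquad R_z(w):=g(w)-\psi_\rho(z;w)-\delta .
\]
The $\delta$-relaxed Moreau-gap problem is
\begin{equation}\label{eq:problem}
\min_{w\in C}f(w)\qquad\text{s.t.}\qquad R(w):=\max_{z\in Y}R_z(w)\le0 .
\end{equation}
The function $\psi_\rho(\cdot;w)$ is strongly convex with modulus
$m_\rho:=\rho^{-1}-\sigma$. Hence the maximum is attained at a unique point
$z_\rho(w)$, and
\begin{equation}\label{eq:growth}
R(w)-R_z(w)\ge\frac{m_\rho}{2}\|z-z_\rho(w)\|^2\qquad(z\in Y).
\end{equation}
Let $L_{xy}$ and $L_{yy}$ be Lipschitz constants of $\nabla_xg(x,\cdot)$ and
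$\nabla_yg(x,\cdot)$ valid for all $x\in X$, and set
$\ell:=(L_{xy}^2+\rho^{-2})^{1/2}$. Then
\begin{equation}\label{eq:gradRz}
\nabla R_z(w)=\nabla g(w)-
\begin{pmatrix}\nabla_xg(x,z)\\ \rho^{-1}(y-z)\end{pmatrix},
\qquad
\|\nabla R_z(w)-\nabla R_{z'}(w)\|\le\ell\|z-z'\|.
\end{equation}
By Lemma~\ref{lem:gap}, the gradient $\nabla R(w)$ is obtained by setting
$z=z_\rho(w)$ in~\eqref{eq:gradRz}, and it is Lipschitz on $C$. Fix a
Lipschitz constant $L_R$ of $\nabla R$ and a bound
$B_R\ge\max_C\|\nabla R\|$.

\subsection{Smoothing and inexact Moreau evaluations}

The penalty $[\xi]_+:=\max\{\xi,0\}$ is replaced by convex differentiable
functions $\phi_\mu$, $\mu>0$. For some constants
$a_1,a_2,b_\phi,c_\phi\ge0$, they satisfy
\begin{equation}\label{eq:phi}
\begin{gathered}
0\le\phi_\mu'\le1,\qquad
\phi_\mu'\text{ is }(b_\phi/\mu)\text{-Lipschitz},\qquad
-a_1\mu\le\phi_\mu(\xi)-[\xi]_+\le a_2\mu,\\
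\phi_\mu(\xi)+c_\phi\mu\ \text{ is nondecreasing in }\mu .
\end{gathered}
\end{equation}
Let $a_\phi:=a_1+a_2$. Convexity gives
$\xi\phi_\mu'(\xi)\ge\phi_\mu(\xi)-\phi_\mu(0)$, so
\begin{equation}\label{eq:slope}
[\xi]_+-a_\phi\mu\le\xi\phi_\mu'(\xi)\le[\xi]_+\qquad(\xi\in\R).
\end{equation}
A point $z\in Y$ is \emph{$\zeta$-accurate at $w$} if it minimizes
$\psi_\rho(\cdot;w)$ over $Y$ to within $\zeta$, that is, if
\begin{equation}\label{eq:accurate}
0\le R(w)-R_z(w)\le\zeta .
\end{equation}

\subsection{Inexact variable-smoothing penalty method}

Fix positive sequences $\mu_k\downarrow0$ (the smoothing parameters) and
$\widehat\gamma_t\downarrow0$ (the inverse-penalty grid), accuracies
$\zeta_k\ge0$, and constants $c_1,c_2,\underline\vartheta>0$ and
$\hat\vartheta\in(0,2)$. Iteration $k$ starts from a point $w^k\in C$, a
$\zeta_k$-accurate point $z^k$ at $w^k$, and a counter $t_k$. Set
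\[
\gamma_k:=\widehat\gamma_{t_k},\qquad
\widetilde R^k:=R_{z^k}(w^k),\qquad
v^k:=\gamma_k\nabla f(w^k)+\phi_{\mu_k}'(\widetilde R^k)\nabla R_{z^k}(w^k).
\]
A \emph{trial} with parameter $L>0$ computes $w_L^k:=P_C(w^k-\mu_kv^k/L)$,
a $\zeta_{k+1}$-accurate point $z_L^k$ at $w_L^k$, and the value
$\widetilde R_{k,L}^+:=R_{z_L^k}(w_L^k)$.

\paragraph{Line-search test.} The trial \emph{passes} if
\begin{equation}\label{eq:test}
\gamma_kf(w_L^k)+\phi_{\mu_k}(\widetilde R_{k,L}^++\zeta_{k+1})
\le\gamma_kf(w^k)+\phi_{\mu_k}(\widetilde R^k)
-\frac{c_1}{2\mu_k}\|w_L^k-w^k\|^2+\tau_{k,L},
\end{equation}
where
\begin{gather*}
\tau_{k,L}:=\frac{\mu_kE_k^2}{2\vartheta_{k,L}}+\zeta_k+\zeta_{k+1},
\qquad
E_k:=\ell\sqrt{\frac{2\zeta_k}{m_\rho}}+\frac{b_\phi B_R\zeta_k}{\mu_k},\\
\vartheta_{k,L}:=\max\Bigl\{\underline\vartheta,\
\min\Bigl\{\frac{\mu_kE_k}{\|w_L^k-w^k\|},\hat\vartheta L\Bigr\}\Bigr\}.
\end{gather*}
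The last quotient is read as $+\infty$ if $w_L^k=w^k$.

\paragraph{Stepsize strategies.} Define
\[
\Lambda:=\mu_0(\widehat\gamma_0L_f+L_R)+b_\phi B_R^2,
\qquad
L_{\rm safe}:=\max\Bigl\{\frac{\underline\vartheta}{\hat\vartheta},\
\frac{c_1+\Lambda}{2-\hat\vartheta}\Bigr\}.
\]
Strategy~I uses one fixed $L\ge L_{\rm safe}$, and in that case we put
$L_{\min}=L_{\max}=L$. Strategy~II starts each iteration from any $L$ in a
fixed interval $[L_{\min},L_{\max}]\subset(0,\infty)$ and doubles $L$ until
the trial passes.

\paragraph{Penalty update.}
With $\omega_k:=\|w^{k+1}-w^k\|/\mu_k$, the counter is increased exactly when
\begin{equation}\label{eq:update}
\widetilde R^{k+1}>2a_\phi\mu_k\qquad\text{and}\qquad\omega_k\le c_2\gamma_k .
\end{equation}

\begin{algorithm}[ht]
\caption{IVSP~\cite{AIT}}\label{alg}
\begin{algorithmic}[1]
\STATE Take $w^0\in C$, a $\zeta_0$-accurate point $z^0$ at $w^0$, and $t_0=0$.
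\FOR{$k=0,1,\ldots$}
\STATE Find $L_k$ by Strategy I or II, and let
$(w^{k+1},z^{k+1})=(w_{L_k}^k,z_{L_k}^k)$.
\STATE Let $t_{k+1}=t_k+1$ if \eqref{eq:update} holds, and $t_{k+1}=t_k$ if not.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}

\subsection{Assumptions and stationarity measures}

\begin{assumption}\label{ass:A}
Both $X\subset\R^n$ and $Y\subset\R^m$ are nonempty compact convex sets, and
$f,g$ are $C^1$ near $C$, with gradients that are $L_f$- and $L_g$-Lipschitz
on $C$. The numbers $\sigma\ge0$ and $\rho,\delta>0$ are such that
$\rho\sigma<1$ and $g(x,\cdot)+\frac\sigma2\|\cdot\|^2$ is convex on $Y$ for
each $x\in X$.
\end{assumption}

\begin{definition}[Approximate KKT point]
The residuals of a pair $(w,\lambda)\in C\times[0,\infty)$ are
\begin{gather*}
\Phi_\rho^{\rm s}(w,\lambda):=
\dist\bigl(0,\nabla f(w)+\lambda\nabla R(w)+N_C(w)\bigr),\\
\Phi_\rho^{\rm f}(w):=[R(w)]_+,\qquad
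\Phi_\rho^{\rm c}(w,\lambda):=|\lambda R(w)|.
\end{gather*}
If some $\lambda$ makes them at most $\varepsilon_s,\varepsilon_f,\varepsilon_c$,
respectively, then $w$ is an $(\varepsilon_s,\varepsilon_f,\varepsilon_c)$-KKT
point. An $\varepsilon$-KKT point is an
$(\varepsilon,\varepsilon,\varepsilon)$-KKT point.
\end{definition}

\begin{definition}[ENNAMCQ]
Problem~\eqref{eq:problem} satisfies the \emph{extended
no-nonzero-abnormal-multiplier constraint qualification} if no $w\in C$ has
both $R(w)\ge0$ and $-\nabla R(w)\in N_C(w)$.
\end{definition}

A \emph{run} is any execution of Algorithm~\ref{alg}, with any admissible
choice of $w^0$, of the accurate points and of the initial trial parameters.
All constants below, including those in $O(\cdot)$, depend only on the problem
and the fixed parameters. They do not depend on the run.

\subsection{Basic convergence properties}

The first lemma shows that the method is well defined and that a short step
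ends at a nearly stationary point. Put
\[
s_k:=\phi_{\mu_k}'(\widetilde R^{k+1})\in[0,1],
\qquad e_k:=E_k+b_\phi B_R\zeta_{k+1}/\mu_k .
\]

\begin{lemma}[Well-definedness and stationarity]\label{lem:step}
At each iteration $k$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item All trials with $L\ge L_{\rm safe}$ pass. Thus, under either strategy,
$L_k$ satisfies~\eqref{eq:test} and
$L_k\le\overline L:=\max\{L_{\max},2L_{\rm safe}\}$, and there are at most
$1+\log_2(\overline L/L_{\min})$ trials.
\item $\dist\bigl(0,\gamma_k\nabla f(w^{k+1})+s_k\nabla R(w^{k+1})
+N_C(w^{k+1})\bigr)\le(\Lambda+\overline L)\omega_k+e_k$.
\end{enumerate}
\end{lemma}

The constraint qualification is used only in the next lemma.

\begin{lemma}[Bounded number of penalty updates]\label{lem:counter}
If ENNAMCQ holds and $e_k\to0$, then there is an integer $T$ such that
$t_k\le T$ for all $k$ in every run.
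\end{lemma}

\subsection{Complexity guarantees}

\begin{theorem}[Outer-iteration complexity]\label{thm:main}
Let Assumption~\ref{ass:A} and ENNAMCQ hold, let $r\in(0,1)$, and let
\[
\mu_k=\Theta\bigl((1+k)^{-r}\bigr),\qquad\zeta_k=O\bigl((1+k)^{-1}\bigr).
\]
Put $\widetilde\lambda_{k+1}:=\gamma_k^{-1}\phi_{\mu_k}'(\widetilde R^{k+1})$.
There is $K_0$ such that, in every run and for every $K\ge K_0$, some
$k\in[\lceil K/2\rceil,K]$ satisfies
\begin{gather*}
\Phi_\rho^{\rm s}(w^{k+1},\widetilde\lambda_{k+1})=O\bigl(K^{-(1-r)/2}\bigr),\\
\Phi_\rho^{\rm f}(w^{k+1})=O(K^{-r}),\qquad
\Phi_\rho^{\rm c}(w^{k+1},\widetilde\lambda_{k+1})=O(K^{-r}).
\end{gather*}
Hence, for tolerances in $(0,1]$, IVSP reaches an
$(\varepsilon_s,\varepsilon_f,\varepsilon_c)$-KKT point of~\eqref{eq:problem} in
$O(\max\{\varepsilon_s^{-2/(1-r)},\varepsilon_f^{-1/r},\varepsilon_c^{-1/r}\})$
outer iterations.
\end{theorem}

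This contains \cite[Theorem~6]{AIT}. That theorem assumes
$\zeta_k\le\bar\zeta\mu_k^q$ with $q>1/r$, which implies our condition on
$\zeta_k$, and it also assumes
$\sup_t\widehat\gamma_t/\widehat\gamma_{t+1}<\infty$.

To count the total work, we use the inner solver of~\cite{AIT}. With
$L_\psi:=L_{yy}+\rho^{-1}$, it repeats the step
\begin{equation}\label{eq:inner}
z^+=P_Y\bigl(z-L_\psi^{-1}\nabla_z\psi_\rho(z;w)\bigr)
\end{equation}
from any point of $Y$, and returns $z^+$ once
$L_\psi^2\|z-z^+\|^2\le2m_\rho\zeta$.

\begin{corollary}[Overall first-order complexity]\label{cor:total}
In Theorem~\ref{thm:main}, take $\zeta_k=\Theta(\mu_k^q)$ with $q\ge1/r$, and
compute the accurate points by~\eqref{eq:inner}. Let $B_{\rm ls}$ bound the
number of trials per iteration. Then $K$ outer iterations use
$O(B_{\rm ls}K\log K)$ first-order evaluations and projections. For $r=1/3$,
an $\varepsilon$-KKT point therefore costs
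$O(B_{\rm ls}\varepsilon^{-3}\log(1/\varepsilon))=\widetilde O(\varepsilon^{-3})$
such operations.
\end{corollary}

\section{Conclusion}

The KKT rates of IVSP follow from one gradient estimate, one compactness
argument and the pigeonhole principle. Placing the update counter in the merit
sequence finds a short step and a non-update iteration at once, and it does so
under weaker conditions on the accuracies and the penalty grid. As
in~\cite{AIT}, the relaxation level $\delta$ is fixed, and the constants may
deteriorate as $\delta\downarrow0$.

\appendix

\section{Mathematical preliminaries}

\begin{lemma}[Regularity of the Moreau gap]\label{lem:gap}
The function $R$ is differentiable relative to $C$, with gradient
$\nabla R(w)=\nabla R_z(w)|_{z=z_\rho(w)}$, and this gradient is Lipschitz
on $C$.
\end{lemma}

\begin{proof}
Let $w,w'\in C$, $z:=z_\rho(w)$, $z':=z_\rho(w')$ and $h:=R_{z'}-R_z$.
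By~\eqref{eq:growth}, both $h(w')$ and $-h(w)$ are at least
$\frac{m_\rho}2\|z-z'\|^2$. By~\eqref{eq:gradRz}, $h$ is
$\ell\|z-z'\|$-Lipschitz on the convex set $C$. Therefore
\[
m_\rho\|z-z'\|^2\le h(w')-h(w)\le\ell\|z-z'\|\,\|w-w'\|,
\]
so $z_\rho$ is $(\ell/m_\rho)$-Lipschitz. Since $h(w)\le0$, the same display
gives
\[
0\le R(w')-R_z(w')=h(w')\le\frac{\ell^2}{m_\rho}\|w-w'\|^2 .
\]
Thus $R$ and $R_z$ agree to first order at $w$, which is the gradient formula.
Finally, $\nabla R$ is Lipschitz because $z_\rho$ and
$(w,z)\mapsto\nabla R_z(w)$ are.
\end{proof}

\section{Proofs of the theoretical results}

\subsection{Lemma~\ref{lem:step}: Well-definedness and stationarity}

\begin{proof}
Both parts follow from the estimate
\begin{equation}\label{eq:compare}
\bigl\|\gamma_k\nabla f(w)+\phi_{\mu_k}'(\xi)\nabla R(w)-v^k\bigr\|
\le\frac{\Lambda}{\mu_k}\|w-w^k\|+E_k+\frac{b_\phi B_R}{\mu_k}|\xi-R(w)|,
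\end{equation}
valid for all $w\in C$ and $\xi\in\R$. To prove it, write the vector on the
left as
\[
\gamma_k\bigl[\nabla f(w)-\nabla f(w^k)\bigr]
+\phi_{\mu_k}'(\widetilde R^k)\bigl[\nabla R(w)-\nabla R_{z^k}(w^k)\bigr]
+\bigl[\phi_{\mu_k}'(\xi)-\phi_{\mu_k}'(\widetilde R^k)\bigr]\nabla R(w).
\]
Let $\Delta:=\|w-w^k\|$. By~\eqref{eq:growth} and~\eqref{eq:accurate}, we have
$\|z^k-z_\rho(w^k)\|\le\sqrt{2\zeta_k/m_\rho}$ and
$|R(w)-\widetilde R^k|\le B_R\Delta+\zeta_k$. By~\eqref{eq:gradRz}
and~\eqref{eq:phi}, the three terms then have norms at most
\[
\gamma_kL_f\Delta,\qquad
L_R\Delta+\ell\sqrt{2\zeta_k/m_\rho},\qquad
\frac{b_\phi B_R}{\mu_k}\bigl(|\xi-R(w)|+B_R\Delta+\zeta_k\bigr).
\]
Adding these and using $\gamma_k\le\widehat\gamma_0$ and $\mu_k\le\mu_0$
proves~\eqref{eq:compare}. We also use the characterization of the projection:
with $d:=w_L^k-w^k$,
\begin{equation}\label{eq:normal}
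-v^k-\frac{L}{\mu_k}d\in N_C(w_L^k).
\end{equation}

(i) Let $M:=\gamma_kf+\phi_{\mu_k}\circ R$ and $\vartheta:=\vartheta_{k,L}$.
For $\xi=R(w)$, the left side of~\eqref{eq:compare} is $\|\nabla M(w)-v^k\|$.
Testing~\eqref{eq:normal} at $w^k$ gives
$\langle v^k,d\rangle\le-L\|d\|^2/\mu_k$. Integration along $[w^k,w_L^k]$,
followed by Young's inequality, now yields
\[
M(w_L^k)-M(w^k)
\le\langle v^k,d\rangle+\frac{\Lambda}{2\mu_k}\|d\|^2+E_k\|d\|
\le-\frac{2L-\Lambda-\vartheta}{2\mu_k}\|d\|^2+\frac{\mu_kE_k^2}{2\vartheta}.
\]
If $L\ge L_{\rm safe}$, then $\vartheta\le\hat\vartheta L$, and so
$2L-\Lambda-\vartheta\ge c_1$. Since $\phi_{\mu_k}$ is nondecreasing and
$1$-Lipschitz, \eqref{eq:accurate} shows that the left side of~\eqref{eq:test}
is at most $M(w_L^k)+\zeta_{k+1}$ and that
$M(w^k)\le\gamma_kf(w^k)+\phi_{\mu_k}(\widetilde R^k)+\zeta_k$. Hence
\eqref{eq:test} holds. Only values $L<L_{\rm safe}$ are ever doubled, which
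gives the bounds on $L_k$ and on the number of trials.

(ii) Apply~\eqref{eq:compare} with $w=w^{k+1}$ and $\xi=\widetilde R^{k+1}$.
Its right side is at most $\Lambda\omega_k+e_k$. By~\eqref{eq:normal}, the
vector $-v^k$ lies within $L_k\omega_k\le\overline L\omega_k$ of
$N_C(w^{k+1})$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Lemma~\ref{lem:counter}: Bounded number of penalty updates}

\begin{proof}
Suppose that no such $T$ exists. Then, for every $t\ge0$, some run has an
iteration $k$ at which the counter moves from $t$ to $t+1$. Necessarily
$k\ge t$. Let $u^t:=w^{k+1}$ be the point produced there. By~\eqref{eq:update}
and~\eqref{eq:slope},
\[
R(u^t)\ge\widetilde R^{k+1}>0,\qquad s_k\ge\tfrac12,\qquad
\omega_k\le c_2\widehat\gamma_t .
\]
Since $N_C(u^t)$ is a cone, dividing Lemma~\ref{lem:step}(ii) by $s_k$ gives
\begin{equation}\label{eq:abnormal}
\dist\bigl(-\nabla R(u^t),N_C(u^t)\bigr)
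\le2\Bigl(\max_C\|\nabla f\|+c_2(\Lambda+\overline L)\Bigr)\widehat\gamma_t
+2\sup_{j\ge t}e_j .
\end{equation}
The right side tends to zero, so there are $n^t\in N_C(u^t)$ with
$n^t+\nabla R(u^t)\to0$. Along a subsequence, $u^t\to\bar w\in C$. Then
$R(\bar w)\ge0$ and $n^t\to-\nabla R(\bar w)$. Passing to the limit in
$\langle n^t,w-u^t\rangle\le0$ for each $w\in C$ shows that
$-\nabla R(\bar w)\in N_C(\bar w)$. This contradicts ENNAMCQ.
\end{proof}

\begin{remark}
Suppose that a margin $\eta>0$ is known, meaning that
$\dist(-\nabla R(w),N_C(w))\ge\eta$ whenever $R(w)\ge0$. Then $T$ is explicit:
take the first $t$ for which the right side of~\eqref{eq:abnormal} is less
than $\eta$.
\end{remark}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:total}: Complexity
guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta:=(1-r)/2$. Both $\sqrt{\zeta_k}$ and $(\zeta_k+\zeta_{k+1})/\mu_k$
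are $O((1+k)^{-\beta})$. Since $E_k\le e_k$,
$\vartheta_{k,L}\ge\underline\vartheta$ and $r+2\beta=1$, it follows that
\begin{equation}\label{eq:errors}
e_k=O\bigl((1+k)^{-\beta}\bigr),\qquad\tau_{k,L_k}=O\bigl((1+k)^{-1}\bigr).
\end{equation}
In particular, Lemma~\ref{lem:counter} applies, so $t_k\le T$ and
$\gamma_k\ge\widehat\gamma_T>0$. Define
\[
V_k:=\gamma_k\Bigl(f(w^k)-\min_Cf\Bigr)+\phi_{\mu_k}(\widetilde R^k)
+c_\phi\mu_k-t_k .
\]
Then $|V_k|=O(1)$, by the compactness of $C\times Y$, by~\eqref{eq:phi}, and
because $t_k\le T$.

Replacing $\gamma_{k+1}$, $\mu_{k+1}$ and $\widetilde R^{k+1}$ in $V_{k+1}$ by
their upper bounds $\gamma_k$, $\mu_k$ and $\widetilde R^{k+1}+\zeta_{k+1}$
cannot decrease it, by~\eqref{eq:phi}. The test~\eqref{eq:test} therefore gives
\begin{equation}\label{eq:decrement}
\frac{c_1}{2}\mu_k\omega_k^2+(t_{k+1}-t_k)\le V_k-V_{k+1}+\tau_{k,L_k}.
\end{equation}

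Choose $k\in[\lceil K/2\rceil,K]$ to minimize $V_k-V_{k+1}$. This range
contains more than $K/2$ indices, and their decrements add up to
$V_{\lceil K/2\rceil}-V_{K+1}=O(1)$. Together with~\eqref{eq:errors}, this shows
that the right side of~\eqref{eq:decrement} is $O(1/K)$ at the chosen $k$. Both
terms on the left are nonnegative and $\mu_k=\Theta(K^{-r})$, so
\[
\omega_k=O(K^{-\beta}),\qquad t_{k+1}-t_k=O(1/K).
\]
For all $K$ beyond some $K_0$, we thus have $t_{k+1}=t_k$ and
$\omega_k\le c_2\widehat\gamma_T\le c_2\gamma_k$. The second condition
in~\eqref{eq:update} holds and no update occurs, so the first condition fails:
$\widetilde R^{k+1}\le2a_\phi\mu_k$. By~\eqref{eq:slope}, also
$|s_k\widetilde R^{k+1}|\le2a_\phi\mu_k$.

Recall that $\widetilde\lambda_{k+1}=s_k/\gamma_k$ and
$0\le R(w^{k+1})-\widetilde R^{k+1}\le\zeta_{k+1}$. Lemma~\ref{lem:step}(ii)
and the two bounds just obtained give
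\begin{align*}
\Phi_\rho^{\rm s}(w^{k+1},\widetilde\lambda_{k+1})
&\le\bigl((\Lambda+\overline L)\omega_k+e_k\bigr)/\widehat\gamma_T=O(K^{-\beta}),\\
\Phi_\rho^{\rm f}(w^{k+1})&\le2a_\phi\mu_k+\zeta_{k+1}=O(K^{-r}),\\
\Phi_\rho^{\rm c}(w^{k+1},\widetilde\lambda_{k+1})
&\le(2a_\phi\mu_k+\zeta_{k+1})/\widehat\gamma_T=O(K^{-r}).
\end{align*}
The iteration count follows by taking $K\ge K_0$ just large enough for these
bounds to meet the three tolerances.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:total}]
We recall the standard analysis of~\eqref{eq:inner}; see
\cite[Section~2.2]{nesterov}. Let $h:=\psi_\rho(\cdot;w)$, $z^*:=z_\rho(w)$ and
$G:=L_\psi(z-z^+)$. The projection satisfies
$\langle\nabla h(z)-G,z^+-z^*\rangle\le0$. Expanding $h$ about $z$, bound
$h(z^+)$ above by $L_\psi$-smoothness and $h(z^*)$ below by strong convexity.
These three inequalities give
\begin{align*}
0\le h(z^+)-h(z^*)
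&\le\langle G,z-z^*\rangle-\frac{\|G\|^2}{2L_\psi}-\frac{m_\rho}2\|z-z^*\|^2\\
&=\frac{L_\psi-m_\rho}2\|z-z^*\|^2-\frac{L_\psi}2\|z^+-z^*\|^2 .
\end{align*}
The first line is at most $\|G\|^2/(2m_\rho)$, so the returned point is
$\zeta$-accurate. By the second line, each step multiplies the squared distance
to $z^*$ by at most $1-m_\rho/L_\psi$. After $j$ steps we therefore have
$\|G\|^2\le4L_\psi^2\operatorname{diam}(Y)^2(1-m_\rho/L_\psi)^j$, and the solver
stops within $O((L_\psi/m_\rho)\log(2+1/\zeta))$ steps.

The first $K$ iterations call the solver at most $1+B_{\rm ls}K$ times, always
with $1/\zeta=O(K^{rq})$. They use $O(B_{\rm ls}K)$ further evaluations and
projections, so the total is $O(B_{\rm ls}K\log K)$. For $r=1/3$,
Theorem~\ref{thm:main} allows $K=O(\varepsilon^{-3})$.
\end{proof}

\end{document}
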